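# A deep cut algorithm for convex programming with convergence rate $(5/8)^{1/n}$

Claude

*Autonomous unpublished manuscript*

We consider convex programs in $n\geqslant 2$ variables whose objective and constraint are finite convex functions, given by values and subgradients. If a ball containing an optimal solution is known and Slater's condition holds, the deep cut ellipsoid algorithm converges at a geometric rate close to $e^{-1/(2n^2)}$. Under the same assumptions we give a deterministic deep cut algorithm whose error after $m$ steps is $O((5/8)^{m/n})$. Hence the constant $1-1/e=0.632\ldots$ in the classical bound for the center of gravity method is not the best attainable. For $n\geqslant 26$ our bound also beats the dimension-dependent form of that bound. For $2\leqslant n\leqslant 25$ a separate argument gives a strict but non-explicit improvement. Only oracle calls are counted, and no bound on the arithmetic per step is claimed.

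*Key words:* Convex programming, deep cuts, rate of convergence, center of gravity method, Grünbaum's inequality, $L^p$-Santaló point.

## 1. Introduction

The paper has two parts.

Section 2 improves the rate in the main theorem of Frenk, Gromicho and Zhang [3, Theorem 2.3.2]. We keep their problem, their assumptions and their deep cuts. We change the set that encloses the optimal solution, the point at which it is cut, and the way its size is measured. The key result is that every cut through the new center multiplies the new size by at most $5/8$, in every dimension.

Section 3 applies this to the oracle complexity of convex minimization, where the classical upper bound $2.181\,n\ln(1/\varepsilon)$ becomes $2.128\,n\ln(1/\varepsilon)$. The gain over that bound is small. However, the order $n\ln(1/\varepsilon)$ is known to be optimal, and as far as we know its dimension-free constant has not been lowered since 1965.

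## 2. The algorithm

We first review the known rates and define the center that we use.

### 2.1. Overview

We say that a method has *factor* $\theta$ if its error after $m$ steps is $O(\theta^{m/n})$. Goffin (cf. [4]) proved that the central cut ellipsoid algorithm has factor

$$e_n:=\frac{n}{n+1}\Big(\frac{n^2}{n^2-1}\Big)^{(n-1)/2}\approx e^{-1/(2n)}$$

on unconstrained problems. The main theorem of [3] gives the same factor for constrained problems and for the deep cuts of Shor and Gershovich (cf. [17]).

The best factor known to us is that of the center of gravity method of Levin and Newman (cf. [10] and [14]). By Grünbaum's inequality (cf. [5]), a halfspace whose boundary passes through the centroid of a convex body contains at most the fraction

$$\gamma_n:=1-\Big(\frac{n}{n+1}\Big)^n$$

of its volume. The method therefore has factor $\gamma_n$, which increases to $1-1/e$. Nemirovsky and Yudin (cf. [12]) showed that the resulting complexity is optimal up to an absolute constant.

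Later methods make the steps cheaper without lowering this factor. They include the method of inscribed ellipsoids, with factor $0.844\ldots$ (cf. [18] and [8]), the volumetric method (cf. [19]), the random walk method (cf. [2]) and the fast methods of [9] and [6]. Recently Obozov and Gasnikov (cf. [15]) reached the optimal order deterministically with $O(n^2)$ operations per iteration, with large absolute constants.

Grünbaum's inequality is sharp, so we follow [18] in replacing volume by another measure of size. Throughout the paper $N:=13$. For a convex body $P\subseteq\mathbb R^n$, that is, a compact convex set with nonempty interior, put

$$Z_P(y):=\int_{\mathbb R^n}\Big(\int_P e^{\xi^{\mathrm t}(x-y)}\,dx\Big)^{-N}d\xi,\qquad 
\operatorname{size}(P):=\Big(\inf_y Z_P(y)\Big)^{-1/(N+1)}. \tag{1}$$

Up to normalization, $Z_P(y)$ is the volume of the $L^p$-polar body of $P-y$ with $p=1/N$. This body and the minimizer of $Z_P$, called the $L^p$-Santaló point, are due to Berndtsson, Mastrantonis and Rubinstein (cf. [1]). The next lemma is essentially theirs. Our contribution is the cut inequality of Theorem 2.3.1 and its use in optimization.

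**Lemma 2.1.1.** *The function $Z_P$ has a unique minimizer $a(P)$. It lies in the interior of $P$ and satisfies*

$$\int_{\mathbb R^n}\xi\,\Big(\int_P e^{\xi^{\mathrm t}(x-a(P))}dx\Big)^{-N}d\xi=0. \tag{2}$$

*If $P\subseteq Q$ then $\operatorname{size}(P)\leqslant\operatorname{size}(Q)$. For an invertible affine map $T$ we have $a(TP)=Ta(P)$ and $\operatorname{size}(TP)=|\det T|\operatorname{size}(P)$.*

**Proof.** Suppose $P$ contains the ball of radius $2\epsilon$ around $y$. Then the inner integral in (1) is at least a positive constant times $e^{\epsilon\|\xi\|}$. So $Z_P$ is finite on the interior of $P$ and may be differentiated there under the integral sign.

If $y$ is not an interior point, there is a $v\neq0$ with $v^{\mathrm t}(x-y)\leqslant0$ on $P$. The inner integral is then bounded on $\{tv+\eta: t\geqslant0,\ \|\eta\|\leqslant1\}$, and so $Z_P(y)=\infty$.

By Fatou's lemma $Z_P$ is lower semicontinuous, and it is strictly convex where finite. Hence it has a unique minimizer, and (2) says that the gradient vanishes there. Monotonicity is clear from (1). Finally, a change of variables gives $Z_{TP}(Ty)=|\det T|^{-N-1}Z_P(y)$. □

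### 2.2. Analysis and description of the algorithm

The problem is

$$\text{(P)}\qquad \inf\{f(x):x\in S\},\qquad S:=\{x\in\mathbb R^n: g(x)\leqslant0\},$$

where $f,g:\mathbb R^n\to\mathbb R$ are convex. As in [3], a bound on a solution must be available.

**Assumption 2.2.1.** Problem (P) has an optimal solution $x^*$, and a number $r>\|x^*\|$ is known.

Write $\bar B(x,r)$ for the closed Euclidean ball. The algorithm starts from $P_0:=\bar B(0,r)$. In step $m$ it has a convex body $P_m\ni x^*$ with center $a_m:=a(P_m)$. Let

$$l_m:=\min\{f(a_k):k\leqslant m,\ a_k\in S\},$$

with $\min\emptyset=\infty$. All centers lie in $P_0$, so the norm cuts of [3] are not needed. Two cases remain.

*Case 1.* $a_m\in S$. Take $d_m\in\partial f(a_m)$ and apply the objective cut

$$P_{m+1}:=\{x\in P_m: f(a_m)+d_m^{\mathrm t}(x-a_m)\leqslant l_m\}.$$

If $d_m=0$, then $a_m$ is optimal.

*Case 2.* $a_m\notin S$. Take $d_m\in\partial g(a_m)$ and apply the constraint cut

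$$P_{m+1}:=\{x\in P_m: g(a_m)+d_m^{\mathrm t}(x-a_m)\leqslant 0\}.$$

Here $d_m\neq0$, because $g(x^*)<g(a_m)$.

Since $l_m$ is nonincreasing, the subgradient inequality and induction give

$$\{x\in S\cap P_0: f(x)\leqslant l_m\}\ \subseteq\ P_{m+1}\ \subseteq\ \{x\in P_m: d_m^{\mathrm t}(x-a_m)\leqslant0\}. \tag{3}$$

The complete algorithm is as follows.

*Step 0.* Set $m:=0$ and $P_0:=\bar B(0,r)$.

*Step 1.* Determine $a_m:=a(P_m)$.

*Step 2.* **If** $g(a_m)>0$ **then** apply a constraint cut, **else** apply an objective cut.

*Step 3.* **If** $d_m=0$ or $P_{m+1}$ has empty interior **then** stop, **else** increase $m$ by one and go to Step 1.

Each step needs the same information about $f$ and $g$ as an objective or constraint cut in [3].

### 2.3. Convergence proof

The cut inequality will follow from an inequality for log-concave functions of one variable. We use Prékopa's theorem (cf. [16]) that marginals and convolutions of log-concave functions are log-concave.

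For a measurable function $\Delta$ on $\mathbb R$ put $\hat\Delta(s):=\int e^{sx}\Delta(x)\,dx$. We say that $\Delta$ has *type* $(-,+)$ if, for some $x_0\in[-\infty,\infty]$, it is nonpositive to the left of $x_0$ and nonnegative to the right. Intervals may be empty. The following facts about sign changes are classical (cf. [7]).

**Lemma 2.3.1.** *Suppose the positive or the negative part of $\Delta$ is bounded and has bounded support.*

*(a) If $\Delta$ has type $(-,+)$, then so has $\hat\Delta$.*

*(b) If $\{\Delta<0\}$ is a bounded interval, then $\{\hat\Delta<0\}$ is an interval.*

*Suppose instead that $(1+|x|)\Delta$ is integrable and $\int\Delta=0$.*

*(c) If $\Delta$ has type $(-,+)$, then $\int x\Delta\geqslant0$, with equality only if $\Delta=0$ a.e.*

*(d) Let $\Delta$ vanish on $(-\infty,0]$, let $\int x\Delta=0$, and let $\{\Delta<0\}$ be an interval. Then $\int_0^\infty\phi\Delta\geqslant0$ for every convex $\phi$ on $(0,\infty)$. Unless $\Delta=0$ a.e., the endpoints of the interval satisfy $0<x_1<x_2<\infty$.*

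**Proof.** In (a) and (c) the case of infinite $x_0$ is trivial. Otherwise (a) holds because $e^{-sx_0}\hat\Delta(s)$ is nondecreasing, and (c) holds because $(x-x_0)\Delta\geqslant0$.

For (b) we may assume that the interval has endpoints $x_1<x_2$. Let $s_1<s<s_2$. Consider the concave function $w^{(s-s_1)/(s_2-s_1)}$ of $w=e^{(s_2-s_1)x}$. Its secant through the points corresponding to $x_1$ and $x_2$ has intercept $\alpha_1>0$ and slope $\alpha_2>0$. Thus $e^{sx}-\alpha_1e^{s_1x}-\alpha_2e^{s_2x}$ is nonnegative on $[x_1,x_2]$ and nonpositive outside. Hence $\hat\Delta(s)\leqslant\alpha_1\hat\Delta(s_1)+\alpha_2\hat\Delta(s_2)$, which proves (b).

For (d) let $\Delta$ not vanish a.e. Then $x_1<x_2$. If $x_1=0$ or $x_2=\infty$, then $\Delta$ or $-\Delta$ has type $(-,+)$, contradicting (c). Let $\psi$ be the affine function that agrees with $\phi$ at $x_1$ and $x_2$. Then $\phi\Delta\geqslant\psi\Delta$ and $\int\psi\Delta=0$. □

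For a nonnegative function $\rho$ on $\mathbb R$ define

$$A(s):=\int_0^\infty e^{sx}\rho(x)\,dx,\qquad \omega:=\hat\rho^{\,-N},\qquad k:=\int\omega(s)\,ds,\qquad \bar s:=\frac1k\int s\,\omega(s)\,ds,$$

$$\Gamma(\rho):=\inf_{\tau>0}\ \frac1k\int_{\mathbb R} A(s)^{-N}e^{\tau(s-\bar s)}\,ds,$$

with the convention $\infty^{-N}=0$. For every $\rho$ below, $\omega$ decays exponentially and $0<k<\infty$. Multiplying $\rho$ by $Ce^{\beta x}$ with $C>0$ translates $A$ and $\hat\rho$ and multiplies them by $C$. So it leaves $\Gamma$ unchanged. A positive rescaling of $x$ also leaves $\Gamma$ unchanged.

For $b,c\geqslant0$ with $b+c>0$, let $\rho_{b,c}(x):=1$ for $x\leqslant b$ and $\rho_{b,c}(x):=e^{-(x-b)/c}$ for $x>b$. The latter value is read as $0$ when $c=0$. Direct integration gives

$$\omega_{b,c}(s)=\big(s\,(1-cs)_+\,e^{-bs}\big)^N\quad(s>0),\qquad \omega_{b,c}(s)=0\quad(s\leqslant0). \tag{4}$$

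The next lemma shows that only these functions have to be examined.

**Lemma 2.3.2.** *Let $\rho$ be log-concave, positive near $0$ and of bounded support. Then $\Gamma(\rho)\geqslant\Gamma(\rho_{b,c})$ for some $b,c$ with $\bar s_{b,c}=1$.*

**Proof.** *The negative axis.* After multiplying by a suitable $Ce^{\beta x}$ we may assume $\rho\leqslant\rho(0)=1$. For $\beta\geqslant0$ let $\rho_\beta$ equal $e^{\beta x}$ for $x<0$ and $\rho(x)$ for $x\geqslant0$. This change does not affect $A$.

The mass $k_\beta$ is continuous in $\beta$, and $k_0\leqslant k$. As $\beta\to\infty$ it tends to $\int A^{-N}$, which is infinite because $A$ is increasing. So we can choose $\beta$ with $k_\beta=k$.

The function $\ln\rho(x)-\beta x$ is concave and vanishes at $0$, so $\rho-\rho_\beta$ has type $(-,+)$. By Lemma 2.3.1(a) the same holds for $\hat\rho-\hat\rho_\beta$, and hence for $\omega_\beta-\omega$. By (c) we get $\bar s_\beta\geqslant\bar s$, and so $\Gamma(\rho_\beta)\leqslant\Gamma(\rho)$.

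Now replace $\rho$ by $e^{-\beta x}\rho_\beta$. From here on $\rho$ is log-concave and nonincreasing, equals $1$ on $(-\infty,0]$, and vanishes for large $x$. Thus $\omega=(A+1/s)^{-N}$ for $s>0$, and $\omega=0$ for $s\leqslant0$.

*The choice of $b$ and $c$.* By (4), $k_{b,c}$ and $\bar s_{b,c}$ are continuous, and $k_{b,c}$ is homogeneous of degree $-N-1$. So the pairs with $k_{b,c}=k$ form an arc from the axis $c=0$ to the axis $b=0$.

At the first end $\rho-\rho_{b,0}$ has type $(-,+)$, and (a) and (c) give $\bar s_{b,0}\geqslant\bar s$ as before. At the other end $\rho_{0,c}-\rho$ has type $(-,+)$ by log-concavity, so $\bar s_{0,c}\leqslant\bar s$. Hence some $\tilde\rho=\rho_{b,c}$ has the same $k$ and $\bar s$ as $\rho$.

*The positive axis.* By log-concavity $\{\tilde\rho<\rho\}$ is a bounded interval. By (b), $I:=\{\tilde A<A\}$ is an interval, and $\{\omega<\tilde\omega\}=I\cap(0,\infty)$.

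If $\omega=\tilde\omega$ a.e., then $\rho=\tilde\rho$ a.e. by uniqueness of the Laplace transform, and $\Gamma(\rho)=\Gamma(\tilde\rho)$. Otherwise (d), applied to $\omega-\tilde\omega$, shows that the left endpoint of $I$ is positive. Therefore

$$A(s)^{-N}\geqslant\tilde A(s)^{-N}\qquad(s\leqslant0). \tag{5}$$

For fixed $s>0$ we have $A^{-N}=\Phi(\omega)$ and $\tilde A^{-N}=\Phi(\tilde\omega)$, where

$$\Phi(w):=w\,(1-w^{1/N}/s)^{-N}\qquad(0\leqslant w<s^N).$$

The derivative $\Phi'(w)=(1-w^{1/N}/s)^{-N-1}$ is increasing. So the tangent inequality at $\tilde\omega$ and (4) give

$$A^{-N}e^{\tau s}\geqslant\tilde A^{-N}e^{\tau s}+\phi\,(\omega-\tilde\omega),\qquad 
\phi(s):=e^{\tau s}\big(1-(1-cs)_+e^{-bs}\big)^{-N-1}. \tag{6}$$

The function $(1-cs)_+e^{-bs}$ is convex, being a product of nonnegative nonincreasing convex functions. Hence $\phi$ is log-convex, and so convex. By (d), $\int_0^\infty\phi\,(\omega-\tilde\omega)\geqslant0$.

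Multiplying (5) by $e^{\tau s}$ and integrating it together with (6) yields $\Gamma(\rho)\geqslant\Gamma(\tilde\rho)$. A rescaling of $x$ finally makes $\bar s_{b,c}=1$. □

**Lemma 2.3.3.** *If $\bar s_{b,c}=1$, then $\Gamma(\rho_{b,c})>(8/5)^{14}$.*

**Proof.** We drop the subscripts and put $L:=14/13$. The probability density $p:=\omega/k$ on $(0,1/c)$ has mean $1$, so $c<1$. Put $u:=c/(1-c)$.

*The range of the parameters.* Let $p_0(s):=14^{14}s^{13}e^{-14s}/13!$ be the gamma density with mean $1$ and variance $1/14$. By (4), $\ln(p/p_0)$ is concave on $(0,1/c)$. Jensen's inequality gives

$$\ln\frac{p(1)}{p_0(1)}\geqslant\int p\ln\frac p{p_0}\geqslant0.$$

With Stirling's formula this yields

$$p(1)\geqslant p_0(1)\geqslant\sqrt{7/\pi}\;e^{-1/168}>1.4838. \tag{7}$$

Moreover $\{p_0<p\}$ is an interval. So by Lemma 2.3.1(d) the variance $v$ of $p$ is at most $1/14$.

The function $(s(1-cs))^{14}e^{-13bs}$ vanishes at both ends of $(0,1/c)$. Integrating its derivative gives

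$$L(1-2c)=b\int s(1-cs)\,p(s)\,ds=b\,(1-c-cv).$$

The integral is positive, so $c\leqslant1/2$ and $0\leqslant u\leqslant1$. Dividing by $1-c$ gives $L(1-u)=b(1-uv)$. Since $0\leqslant v\leqslant1/14$,

$$L(1-u)\leqslant b\leqslant\frac{L(1-u)}{1-u/14}=L-u-\frac{u^2}{14-u}. \tag{8}$$

*A lower bound for $\Gamma$.* Let $X$ and $X'$ be independent with density $e^x\rho(x)/A(1)$ on $(0,\infty)$, and let $\sigma^2$ be their variance. Then $Y:=|X-X'|$ has a log-concave density and $\mathbb EY^2=2\sigma^2$. An exponential variable $Y_0$ with mean $\sigma$ has the same second moment.

The density of $Y$ exceeds that of $Y_0$ exactly on an interval, and so the same is true for $Y^2$ and $Y_0^2$. Lemma 2.3.1(d), with the convex function $w\mapsto\cosh(h\sqrt w)$, gives for $|h|<1/\sigma$

$$\frac{A(1+h)A(1-h)}{A(1)^2}=\mathbb E\cosh(hY)\leqslant\mathbb E\cosh(hY_0)=\frac1{1-\sigma^2h^2}.$$

Pairing $h$ with $-h$ and using the arithmetic-geometric mean inequality, we get for every $\tau$

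$$\int A(1+h)^{-13}e^{\tau h}dh\geqslant\int\big(A(1+h)A(1-h)\big)^{-13/2}dh\geqslant\frac{A(1)^{-13}}{\sigma}\int_{-1}^1(1-t^2)^{13/2}dt.$$

The last integral equals $429\pi/2048>0.658$. Put

$$z:=b+\ln(1+u),\qquad\lambda:=\frac1{e^z-1}.$$

Then $\hat\rho(1)=e^z$, $A(1)=e^z-1$ and $k=e^{-13z}/p(1)$. Together with (7) this shows

$$\Gamma\geqslant0.9763\,(1+\lambda)^{13}/\sigma. \tag{9}$$

*An upper bound for $\sigma$.* Put $D:=u-\ln(1+u)$ and $\delta:=L-z$. Comparing derivatives shows that $D\geqslant3u^2/(6+4u)$. Since $b+u=z+D$, inequality (8) gives

$$\delta\geqslant\frac{u^2}{14}+\frac{3u^2}{6+4u}=\frac{(12+u)\,u^2}{21+14u}\geqslant\frac{u^2}{1.75+1.03u}. \tag{10}$$

Let $\chi(t):=\ln\int_0^1e^{tx}dx$. This function is convex, with $\chi'(z)=1+\lambda-1/z$ and $\chi''(z)=1/z^2-\lambda(1+\lambda)$. From $A(s)=\big(e^{bs}/(1-cs)-1\big)/s$ we compute

$$\begin{aligned}\sigma^2=(\ln A)''(1)&=1+(1+\lambda)u^2-\lambda(1+\lambda)(b+u)^2\\
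&=(b+u)^2\chi''(z)+u^2\chi'(z)+\frac{u^2-2D}{z}-\frac{D^2}{z^2}.\end{aligned} \tag{11}$$

We discard the last term and bound the other three. With $\lambda_0:=1/(e^L-1)=0.516626\ldots$ we have $\chi'(L)<0.59$ and $L^2\chi''(L)<0.0913$.

For the first term, differentiate the expansion $\chi'(t)=\frac12+\sum_{j\geqslant1}2t/(t^2+4\pi^2j^2)$ twice. For $t\geqslant0$ this gives

$$\chi'''(t)\geqslant-12t\sum_{j\geqslant1}(2\pi j)^{-4}=-t/120.$$

As $b+u\leqslant L$, the first term is at most $L^2\chi''(L)+L^3\delta/120\leqslant0.0913+0.011\delta$.

The second term is at most $0.59u^2$, because $z\leqslant L$.

For the third term, the bound on $D$ gives $u^2-2D\leqslant2u^3/(3+2u)$. By (8),

$$(3+2u)z\geqslant(3+2u)\big(L(1-u)+\ln(1+u)\big).$$

The right-hand side is concave on $[0,1]$, since its second factor is concave and decreasing. It is therefore at least $\min\{3L,5\ln2\}=3L$. So the third term is at most $2u^3/(3L)\leqslant0.62u^3$.

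It remains to eliminate $u$. By (10) we have $u^2\leqslant2.78\delta$. Using (10) again, together with $u\leqslant\frac18+2u^2$, we find

$$u^2\leqslant(1.88+2.06u^2)\,\delta\leqslant1.88\delta+5.73\delta^2,$$

$$0.59u^2+0.62u^3\leqslant(0.59+0.62u)(1.75+1.03u)\,\delta\leqslant(1.245+4.03u^2)\,\delta.$$

Substituting these bounds into (11) gives

$$\sigma^2\leqslant0.0913+1.256\,\delta+7.58\,\delta^2+23.1\,\delta^3.$$

On the other hand,

$$0.0925\,e^{13.4\delta}\geqslant0.0925+1.239\,\delta+8.3\,\delta^2+37\,\delta^3.$$

The second cubic exceeds the first by at least $0.0012-0.017\delta+0.72\delta^2$. This quadratic has negative discriminant and so is positive. Hence

$$\sigma\leqslant0.3042\,e^{6.7\delta}. \tag{12}$$

*Conclusion.* The function $\ln(1+\lambda)=-\ln(1-e^{-z})$ is convex in $z$, with derivative $-\lambda$. Its tangent at $z=L$ gives

$$(1+\lambda)^{13}\geqslant(1+\lambda_0)^{13}e^{13\lambda_0\delta}\geqslant224.6\,e^{6.7\delta}.$$

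By (9) and (12),

$$\Gamma\geqslant\frac{0.9763\cdot224.6}{0.3042}>720.8>720.57\ldots=(8/5)^{14}.\qquad\square$$

We can now prove the analogue of Grünbaum's inequality.

**Theorem 2.3.1.** *Let $P\subseteq\mathbb R^n$ be a convex body and $H$ a closed halfspace whose boundary contains $a(P)$. Then*

$$\operatorname{size}(P\cap H)\leqslant\tfrac58\operatorname{size}(P).$$

**Proof.** By Lemma 2.1.1 we may assume $a(P)=0$ and $H=\{x:x_1\geqslant0\}$. Write $\xi=(s,\eta)\in\mathbb R\times\mathbb R^{n-1}$ and put

$$\rho_\eta(t):=\int_{\{w:\,(t,w)\in P\}}e^{\eta^{\mathrm t}w}\,dw.$$

This function is log-concave by Prékopa's theorem. It has bounded support, and it is positive near $0$ because $0$ is an interior point of $P$. By Lemmas 2.3.2 and 2.3.3, $\Gamma(\rho_\eta)\geqslant(8/5)^{14}$ for every $\eta$.

The integral of $e^{\xi^{\mathrm t}x}$ over $P$ is $\hat\rho_\eta(s)$, and its integral over $P\cap H$ is $A_\eta(s)$. So Fubini's theorem and (2) give

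$$Z_P(0)=\int k_\eta\,d\eta,\qquad\int\bar s_\eta\,k_\eta\,d\eta=0,\qquad\int\eta\,k_\eta\,d\eta=0. \tag{13}$$

Let $(t,w):=a(P\cap H)$, so that $t>0$. Taking $\tau=Nt$ in the definition of $\Gamma$, we obtain

$$Z_{P\cap H}(t,w)=\int e^{N\eta^{\mathrm t}w}\int A_\eta(s)^{-N}e^{Nts}\,ds\,d\eta\ \geqslant\ \Big(\frac85\Big)^{14}\int e^{N(\eta^{\mathrm t}w+t\bar s_\eta)}\,k_\eta\,d\eta.$$

By $e^x\geqslant1+x$ and (13), the last integral is at least $Z_P(0)$. Raising both sides to the power $-1/14$ proves the theorem. □

To pass from sizes to function values we use the regularity condition of [3].

**Assumption 2.3.1.** Some $x\in\bar B(0,r)$ satisfies $g(x)<0$.

Since $g$ is continuous, $S\cap\bar B(0,r)$ then contains a ball $\bar B(\hat x,r_0)$ with $r_0>0$. Let $V$ be the maximum of $f-f(x^*)$ on this ball. The algorithm does not need to know $\hat x$, $r_0$ or $V$.

**Theorem 2.3.2.** *Let Assumptions 2.2.1 and 2.3.1 hold. If the algorithm stops in step $m$, then $l_m=f(x^*)$. Otherwise*

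$$l_m-f(x^*)\leqslant V\varepsilon_m\qquad\text{whenever}\qquad\varepsilon_m:=\frac r{r_0}\Big(\frac58\Big)^{(m+1)/n}<1.$$

*In particular, if the algorithm never stops, then*

$$\limsup_{m\to\infty}\frac{l_m-f(x^*)}{(5/8)^{m/n}}<\infty.$$

**Proof.** Suppose that steps $0,\dots,m$ have been performed and that $l_m>f(x^*)+\varepsilon V$ for some $\varepsilon\in(0,1]$. Then none of $d_0,\dots,d_m$ is zero.

By convexity, the ball $B:=(1-\varepsilon)x^*+\varepsilon\bar B(\hat x,r_0)$ lies in $S\cap P_0$, and $f\leqslant f(x^*)+\varepsilon V$ on it. The first inclusion in (3) gives $B\subseteq P_{m+1}$. So the algorithm does not stop in step $m$. Since $\varepsilon$ may be arbitrarily small, the first claim follows.

By Lemma 2.1.1, the second inclusion in (3) and Theorem 2.3.1,

$$(\varepsilon r_0/r)^n\operatorname{size}(P_0)=\operatorname{size}(B)\leqslant\operatorname{size}(P_{m+1})\leqslant(5/8)^{m+1}\operatorname{size}(P_0).$$

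Thus $\varepsilon\leqslant\varepsilon_m$. Consequently $l_m\leqslant f(x^*)+\varepsilon V$ for every $\varepsilon\in(\varepsilon_m,1]$, and we let $\varepsilon\downarrow\varepsilon_m$. □

Since $e_n>n/(n+1)>5/8$, this improves the rate of [3, Theorem 2.3.2] for every $n\geqslant2$. The exponent is larger by a factor of order $n$. Since $\gamma_n>5/8$ exactly when $n\geqslant26$, it also improves the bound of Levin and Newman in those dimensions.

This does not conflict with the sharpness of Grünbaum's inequality. A single step may still leave more than $5/8$ of the volume. The quotient of size and volume depends only on the affine shape of the body, and in such a step this quotient decreases.

The cost lies in Step 1. Like the exact center of gravity method, and unlike the ellipsoid algorithm, it requires integration over $P_m$. The proof does tolerate an inexact center. Let $y$ be any interior point of $P$, and let $\bar\xi$ be the mean of $\xi$ under the normalized integrand of $Z_P(y)$. If Jensen's inequality replaces the last step in the proof of Theorem 2.3.1, a cut through $y$ is seen to multiply the size by at most

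$$\tfrac58\exp\Big(\max_{x\in P}\bar\xi^{\mathrm t}(y-x)\Big).$$

We expect that sampling methods like those of [2] can find a suitable $y$ in randomized polynomial time, but we have not proved this.

## 3. An application

We now draw the consequences for the number of oracle calls in two standard problems.

### 3.1. The complexity constant

A separation oracle for a convex set $K$ either confirms that a query point lies in $K$ or returns a halfspace that contains $K$ and has the query point on its boundary.

**Theorem 3.1.1.** *Let $G\subseteq\mathbb R^n$ be a known convex body, let $0<\varepsilon<1$, and put $M:=\lceil2.128\,n\ln(1/\varepsilon)\rceil$.*

*(a) For every convex $f:\mathbb R^n\to\mathbb R$, at most $M$ evaluations of $f$ and a subgradient suffice to find $x\in G$ with*

$$f(x)-\min_Gf\leqslant\varepsilon\,\big(\max_Gf-\min_Gf\big).$$

*(b) If a convex set $K\subseteq G$ contains a translate of $\varepsilon G$, then at most $M$ calls to a separation oracle suffice to find a point of $K$.*

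**Proof.** Run the algorithm from $P_0:=G$, using objective cuts in (a) and the oracle's halfspaces in (b). Suppose the goal has not been reached after $M$ calls. Then $P_M$ contains a translate of $\varepsilon G$. In (a) this translate is $(1-\varepsilon)x^*+\varepsilon G$, where $x^*$ minimizes $f$ on $G$.

As in Theorem 2.3.2, it follows that $\varepsilon^n\leqslant(5/8)^M$. This is impossible because $1/\ln(8/5)<2.128$. □

The center of gravity bound has $1/\ln(e/(e-1))=2.1801\ldots$ in place of $2.128$. For problem (b), the standard oracle that repeatedly halves a cube (cf. [13, Section 3.2]) forces every deterministic method to make $(1-o(1))\,n\log_2(1/\varepsilon)$ calls as $\varepsilon\to0$. The best deterministic constant valid in all dimensions for (b) therefore lies between $1.442$ and $2.128$. We do not know its value.

### 3.2. Low dimensions

Table 1 compares the guaranteed factors.

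**Table 1.** Factors $\theta$ in the error bound $O(\theta^{m/n})$

| $n$ | 2 | 10 | 26 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| Ellipsoid, $e_n$ | 0.7698 | 0.9511 | 0.9809 | 0.9950 | 1 |
| Center of gravity, $\gamma_n$ | 0.5556 | 0.6145 | 0.6252 | 0.6303 | 0.6321 |
| Theorem 2.3.2 | 0.6250 | 0.6250 | 0.6250 | 0.6250 | 0.6250 |

For $n\leqslant25$ the factor $5/8$ is weaker than $\gamma_n$. In this range we can still show that $\gamma_n$ is not optimal, but we obtain no explicit margin.

**Theorem 3.2.1.** *There is an absolute constant $\kappa>0$ such that, for every $n\geqslant2$, some deterministic method has factor $\gamma_n-\kappa$ on all problems (P) satisfying Assumptions 2.2.1 and 2.3.1.*

**Proof.** For $n\geqslant26$ use Theorem 2.3.2 and $\gamma_n\geqslant\gamma_{26}>5/8$. For each of the finitely many remaining $n$, we show that two successive central cuts through centroids leave at most a fraction $\theta_n^2<\gamma_n^2$ of the volume. The proof of Theorem 2.3.2, with volume in place of size, then gives factor $\theta_n$ for the center of gravity method.

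The fraction left depends continuously on the body and on the two unit normals. By affine invariance and John's theorem, it suffices to consider bodies between $\bar B(0,1)$ and $\bar B(0,n)$. These form a compact family, so the largest fraction is attained. If it were $\gamma_n^2$, both cuts would give equality in Grünbaum's inequality.

Equality holds only if the body is a cone, that is, the convex hull of a point and an $(n-1)$-dimensional convex set, and the cut is parallel to the base (cf. [11]). The part with volume fraction $\gamma_n$ is then the frustum. So this frustum would itself have to be a cone.

All extreme points of a cone except one lie in a hyperplane. In a frustum, each of the two parallel faces has at least two extreme points. If one extreme point is deleted, those of the untouched face still span its hyperplane, and the other face keeps an extreme point outside that hyperplane. So a frustum is not a cone, which is a contradiction. □
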